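\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{What Behavior Can Reveal about Supervised and\\ Reinforcement Learning Flows in an Unknown Circuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can behavior show whether a learner uses supervised or reinforcement learning (SL or RL) when its circuit is unknown?
We study this question for the flow equations of the small-learning-rate limit. A circuit is any smoothly parametrized policy, and an experiment is any curriculum over finitely many binary classification tasks.
Gradient learning obeys an exact symmetry: practice on one task helps a second at the same rate as practice on the second helps the first. We prove that this symmetry places no constraint on behavior at finite precision.
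When the tasks have linearly independent contrasts (differences of class densities), a single unregularized REINFORCE circuit can reproduce a given learner to any prescribed precision, under all curricula and for all time, if and only if practice never lowers the learner's accuracy on the mixture being practiced.
For arbitrary contrasts and a finite horizon, regularized RL can reproduce a learner if and only if its behavior depends on the curriculum only through the mixed contrast.
Hence REINFORCE with weight decay can reproduce any smooth learner across finitely many levels of Gaussian input noise.
The criterion also yields a test that separates every RL circuit from every nondegenerate SL circuit without internal noise.
\end{abstract}

\section*{Introduction}

A central aim of the theory of learning in neural circuits is to infer from data which rule a brain uses. What an experiment measures, however, is the joint effect of the rule and of the circuit in which it acts, and the circuit is rarely known. It is therefore important to know which features of learning belong to the rule alone.

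One line of work fixes a model and looks for signatures within it. Rules have been fitted to the choices of animals \citep{ashwood2020} and decoded from the activity of simulated networks \citep{nayebi2020}. \citet{portes2022} separate SL from RL by the bias that imperfect credit assignment gives to supervised updates, since reinforcement updates follow the true gradient on average. Our starting point is the work of \citet{schmid2024}, who derived flow equations for a perceptron classifying Gaussian inputs. They found that input noise speeds up SL but need not speed up RL, and suggested that such differences might lead to experiments on the brain. They left open what could be predicted for more general architectures.

A second line of work asks how much freedom an unknown circuit provides. The predictions of gradient theories depend on the metric \citep{surace2020}. Away from its equilibria, any flow that strictly improves one fixed objective is a gradient flow in a suitable metric \citep{barta2012,shoji2024}. That metric is fitted to the objective, so these results leave an experimenter an obvious remedy, which is to use several tasks. One metric must then serve for all of them, and this forces transfer between tasks to be symmetric. Conditions of this kind underlie the exact characterization of gradient control systems \citep{cortes2005}. Stochastic gradient descent on designed networks can emulate general learning algorithms \citep{abbe2020}, but that construction uses the discrete steps to store data and concerns the final predictor.

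Here we determine what remains of these constraints when behavior is measured to finite precision. We work with deterministic learning flows, arbitrary smooth circuits, and finitely many binary tasks. Our main tool is a shadowing lemma: a controlled flow that never moves its outputs against its input is reproduced by one fixed Euclidean gradient system, with an arbitrarily small output error that never accumulates. From it we obtain necessary and sufficient conditions for behavior to be explained by unregularized RL (Theorem~\ref{thm:plain}, for all time, under an independence condition on the tasks) and by regularized RL (Theorem~\ref{thm:reg}, on finite horizons). The second condition identifies exactly which task families can refute regularized RL, and Theorem~\ref{thm:test} gives the corresponding test. We then treat SL with internal noise, biased credit assignment, and the precision at which symmetry becomes testable in circuits that change at a bounded rate.

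\section*{Shadowing approach for realizing a flow as gradient ascent}

Consider a state $s$ in an open subset $S$ of a Euclidean space, driven by an input $v(t)$ that takes values in a closed convex cone $\cC\subset\RR^k$:
\begin{equation}\label{eq:control}
\dot s=F(s)\,v(t),\qquad s(0)=s_0 .
\end{equation}
The system has outputs $P(s)\in\RR^k$. The maps $F$ and $P$ are smooth ($C^\infty$), and $\partial P$ denotes the Jacobian. Suppose that, on a set $\Sigma\subset S$ containing $s_0$,
\begin{equation}\label{eq:copos}
v^T\,\partial P(s)F(s)\,v\ge0\qquad\text{for all }s\in\Sigma,\ v\in\cC .
\end{equation}
Call a bounded measurable input $v:[0,T]\to\cC$, of any duration $T$, \emph{admissible} if the solution of \eqref{eq:control} exists and stays in $\Sigma$.

\begin{lemma}[Shadowing]\label{lem:shadow}
\textup{(a)} For every $\delta>0$ there are an open set $W\subset\RR^N$, a point $w_0\in W$, and smooth maps $s:W\to S$ and $e:W\to\RR^k$ with $|e|\le\delta$, such that for every admissible input the solution of
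\begin{equation}\label{eq:grad}
\dot w=\nabla_w\Big[v(t)\cdot\big(P(s(w))+e(w)\big)\Big],\qquad w(0)=w_0,
\end{equation}
exists on $[0,T]$, and $s(w(t))$ is the solution of \eqref{eq:control}. The dimension $N$ depends only on $k$ and $\dim S$.

\textup{(b)} Suppose also that $\Sigma$ is compact and that the inputs obey a common bound on $\int|v|\,dt$. Given a smooth $h:S\to\RR$ and $\lambda>0$, one can arrange in addition that $\frac\lambda2|w|^2-h(s(w))$ is constant along all these solutions.
\end{lemma}

The outputs of \eqref{eq:grad} respond to $v$ through a symmetric matrix, whereas $\partial P\,F$ need not be symmetric, so some error is unavoidable. The idea is to store this error in hidden variables. To stop it from growing, the symmetric matrix has to be right in only one direction, that of the current error. This is the steering principle of \citet{blackwell1956}, which we implement with the secant formula of quasi-Newton methods. The last step uses Nash's theorem to turn a metric into a parametrization, as \citet{li2022} did for mirror descent.

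\begin{proof}[Proof of \textup{(a)}]
Put $\beta=\delta/(\sqrt k+2)$.

\emph{Step 1: a strict inequality.} Adjoin $a\in\RR^k$ with $\dot a=v$ and $a(0)=0$. Write $\bar s=(s,a)$ and $\dot{\bar s}=\bar Fv$, and set
\[
\bar P=P(s)+\beta\tanh a,\qquad \bar R=\partial\bar P\,\bar F=\partial P\,F+\beta\operatorname{diag}(\operatorname{sech}^2a_i),
\]
where $\tanh$ acts on each coordinate. Let $U$ be the set of $\bar s$ at which $v^T\bar Rv>0$ for all unit vectors $v\in\cC$. It is open and contains $\Sigma\times\RR^k$.

\emph{Step 2: a symmetric response.} Let $\cC^\circ=\{c: c\cdot v\le0\text{ for all }v\in\cC\}$. For each $\bar s\in U$ and unit vector $\theta\in\RR^k$ there is $c\in\cC^\circ$ with
\begin{equation}\label{eq:secant}
\theta\cdot(\bar R^T\theta+c)>0 .
\end{equation}
If $\theta\in\cC$, take $c=0$. Otherwise, separating $\theta$ from $\cC$ gives $c\in\cC^\circ$ with $c\cdot\theta>0$, and a large multiple of it works. Inequality \eqref{eq:secant} is open in $(\bar s,\theta)$, and the conditions on $c$ are convex. A partition of unity therefore gives a smooth choice $c(\bar s,\theta)$. Define
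\[
\kappa=\bar R^T\theta+c,\qquad K_1(\bar s,\theta)=\frac{\kappa\kappa^T}{\theta\cdot\kappa}+I-\theta\theta^T .
\]
This matrix is symmetric and positive semidefinite. A null vector would be parallel to $\theta$ and orthogonal to $\kappa$, so $K_1$ is positive definite by \eqref{eq:secant}. Since $K_1\theta=\kappa$,
\begin{equation}\label{eq:steer}
\theta^T(K_1-\bar R)\,v=c\cdot v\le0\qquad\text{for all }v\in\cC .
\end{equation}
Fix a smooth $\vartheta:\RR\to[0,1]$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For $r\in\RR^k$ let
\[
K(\bar s,r)=\big(1-\vartheta(|r|/\beta)\big)I+\vartheta(|r|/\beta)\,K_1(\bar s,r/|r|),
\]
which is smooth, symmetric and positive definite. Let the error evolve by
\[
\dot r=(K-\bar R)\,v,\qquad r(0)=0 .
\]
By \eqref{eq:steer}, $\frac{d}{dt}|r|^2\le0$ whenever $|r|\ge\beta$. Hence $|r(t)|\le\beta$ for every admissible input, however long.

\emph{Step 3: one metric for all inputs.} On $M=U\times\{|r|<2\beta\}$ the dynamics are $\frac{d}{dt}(\bar s,r)=Xv$, where $X$ stacks $\bar F$ above $K-\bar R$. The output $Y=\bar P+r$ satisfies $\partial Y\,X=K$. Define
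\[
\Pi=I-XK^{-1}\partial Y,\qquad \Gamma=XK^{-1}X^T+\Pi\Pi^T .
\]
If $\xi^T\Gamma\xi=0$, then $X^T\xi=0$ and $0=\Pi^T\xi=\xi$. Thus $g=\Gamma^{-1}$ is a Riemannian metric on $M$. Because $\partial Y\,\Pi=0$ and $K$ is symmetric,
\[
\Gamma\,\partial Y^T=XK^{-1}K^T=X .
\]
This says that $Xv$ is the $g$-gradient of $v\cdot Y$ for every $v$.

\emph{Step 4: Euclidean weights.} Every smooth Riemannian manifold has a smooth isometric embedding $\iota$ into some $\RR^N$, with $N$ depending only on its dimension \citep{nash1956,gromov1986}. Let $W$ be a tubular neighborhood of $\iota(M)$. Extend $s$, $a$ and $r$ to $W$ so that they are constant on the normal fibers. Set $w_0=\iota(s_0,0,0)$ and $e=\beta\tanh a+r$, so that $|e|\le\delta$ and $Y=P+e$. On $\iota(M)$ the Euclidean gradient of $v\cdot Y$ has no normal component, and so it equals $\partial\iota\,Xv$. Therefore $\iota(\bar s(t),r(t))$ is the unique solution of \eqref{eq:grad}.
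\end{proof}

Part (b) modifies only the embedding and is proved in the appendix.

\section*{Identifiability of the learning rule from behavior}

An experiment has $n$ tasks. Task $j$ is a joint density $p_j(x,y)$ of a stimulus $x\in\RR^d$ and a label $y=\pm1$, with respect to a common reference measure. We assume that no task is redundant, meaning that the $p_j$ are linearly independent. The \emph{contrast} of task $j$ is
\[
m_j(x)=p_j(x,+1)-p_j(x,-1).
\]
Contrasts can be dependent even though the tasks are not, as for a task and its label reversal. A \emph{mixture} is a probability vector $u\in\RR^n$, and its contrast is $\sum_ju_jm_j$. A \emph{curriculum} is a measurable path of mixtures $u(t)$.

A \emph{learner} has a state $s$ in an open Euclidean set $S$, an initial state, and a smooth mean update $f_j$ for each task. In the limit of small learning rate it follows the flow
\[
\dot s=\sum_ju_j(t)f_j(s).
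\]
It responds $\hat y=+1$ with probability $\pi(s,x)$, which is measurable in $x$ and smooth in $s$. We assume that each $s$-derivative of $\pi$, maximized over a compact set of states, has finite moments of all orders under each task. We also assume that the states reachable in any finite time lie in a compact subset of $S$. Nothing else is assumed about the rule. The perceptrons of \citet{schmid2024}, with $\pi=\phi(w\cdot x)$ and $\phi$ the logistic function, are examples.

Up to an additive constant, the accuracy on task $j$ is $P_j=\int m_j\pi\,dx$. The \emph{transfer matrix}
\[
R_{ij}(s)=\nabla P_i(s)\cdot f_j(s)
\]
gives the rate at which practice on task $j$ improves accuracy on task $i$.

An \emph{RL circuit} has weights $w$ in an open subset of $\RR^N$, a smooth policy $\tilde\pi(w,x)\in(0,1)$, and a smooth regularizer $\Omega(w)$. Its update is the REINFORCE rule $\frac12(y\hat y-b)\nabla\log\Pr(\hat y\,|\,x)-\nabla\Omega$, with any baseline $b$ that does not depend on $\hat y$ \citep{williams1992}. Averaging gives
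\begin{equation}\label{eq:rl}
\dot w=\nabla_w\Big[\int\sum_ju_j(t)m_j(x)\,\tilde\pi(w,x)\,dx-\Omega(w)\Big].
\end{equation}
Weight decay is the case $\Omega=\frac\lambda2|w|^2$. An \emph{SL circuit} instead descends the expected cross-entropy of its output plus a regularizer, both assumed smooth in $w$.

A class of circuits \emph{mimics} a learner on a time interval if, for every $\eps>0$, it contains one circuit, with one initial condition, such that
\begin{equation}\label{eq:mimic}
\max_j\big\langle|\tilde\pi(w(t),x)-\pi(s(t),x)|\big\rangle_{x\sim p_j}\le\eps
\end{equation}
for every curriculum and every $t$ in the interval. The circuit is chosen before the curriculum, so adaptive experiments are covered. If an experimenter samples $Q$ choices along the flow and adapts the curriculum to them, coupling the two records until they first differ bounds their total variation distance by $Q\eps$.

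In the proofs we keep policies away from $0$ and $1$ by using $\pi^\alpha=\alpha+(1-2\alpha)\pi$ with small $\alpha>0$.

\subsection*{Reinforcement learning without regularization}

When $\Omega=0$, the transfer matrix of an RL circuit is a Gram matrix of gradients. It is therefore symmetric and positive semidefinite. Only a much weaker property survives at finite precision.

\begin{theorem}\label{thm:plain}
Suppose that the contrasts are linearly independent or, more generally, that $\sum_jc_jf_j=0$ whenever $\sum_jc_jm_j=0$. The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] Practice never hurts: $u^TR(s)u\ge0$ for every mixture $u$ and every reachable state $s$.
\item[\textup{(ii)}] Unregularized RL circuits mimic the learner on $[0,\infty)$.
\item[\textup{(iii)}] Unregularized RL circuits mimic the learner on every finite interval $[0,T]$.
\end{enumerate}
In \textup{(ii)}, the number of weights need not grow as $\eps\to0$.
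\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). Assume (iii), follow a curriculum to $s$, and then hold $u$ fixed. From then on, the accuracy on $u$ of any unregularized RL circuit is nondecreasing. The learner's accuracy is a limit of such functions, so it is nondecreasing too. Its initial slope is $u^TR(s)u$, which proves (i).

Assume (i). Choose a basis of $\operatorname{span}\{m_j\}$, write $m_v$ for the element with coordinates $v\in\RR^k$, and let $g_j$ be the coordinates of $m_j$. Let $\cC$ be the cone generated by the $g_j$. The hypothesis makes $F(s)g_j=f_j(s)$ a consistent definition of $F$. Define outputs by $v\cdot P=\int m_v\pi^\alpha\,dx$. For $v=\sum_ju_jg_j$ we have $v^T\partial P\,Fv=(1-2\alpha)u^TRu$, so Lemma~\ref{lem:shadow}(a) applies with $\Sigma$ the reachable set.

By duality between $L^1$ and $L^\infty$, there is a bounded $\chi:\RR^d\to\RR^k$ with $\int m_v\chi\,dx=v$ for all $v$. Set
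\begin{equation}\label{eq:policy}
\tilde\pi(w,x)=\pi^\alpha(s(w),x)+e(w)\cdot\chi(x),
\end{equation}
with $\delta\sup|\chi|\le\alpha/2$. Then $\tilde\pi\in(0,1)$ and $\int m_v\tilde\pi\,dx=v\cdot(P+e)$. Thus \eqref{eq:rl} coincides with \eqref{eq:grad}, and the two policies differ by at most $2\alpha$ at all times.
\end{proof}

As an example, take the supervised perceptron with classes $\mathcal N(\pm\mu,\sigma_j^2I)$, where $\mu\ne0$ and the $\sigma_j>0$ are distinct. The contrasts are independent because distinct Gaussian densities are linearly independent \citep{yakowitz1968}. With $z\sim\mathcal N(w\cdot\mu,\sigma_j^2|w|^2)$, Gaussian integration by parts gives
\[
f_j(w)=\langle\phi(-z)\rangle\,\mu-\big(\lambda+\sigma_j^2\langle\phi'(z)\rangle\big)\,w .
\]
Start from weights not parallel to $\mu$. Every $f_j$ then increases the alignment $\mu\cdot w/|w|$, which is the measure of learning used by \citet{schmid2024}. If choices are read from the decision boundary, as $\pi=\phi(Gw\cdot x/|w|)$ with a fixed gain $G>0$, each accuracy increases with the alignment. All entries of $R$ are therefore positive. So the supervised speed-up by noise is reproduced by a single unregularized RL circuit, together with the response to every schedule of these noise levels.

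\subsection*{Impact of regularization}

By \eqref{eq:rl}, an RL circuit sees a curriculum only through its contrast. Call a learner \emph{contrast-driven} on $[0,T]$ if any two curricula with the same contrast at almost every time produce the same policy at every $t\le T$, for almost every stimulus of each task. Once a regularizer is allowed, this is the only observable property of RL.

\begin{theorem}\label{thm:reg}
Let $T<\infty$. Regularized RL circuits mimic a learner on $[0,T]$ if and only if it is contrast-driven on $[0,T]$. If $0$ is not in the affine hull of the contrasts, the regularizer can be taken to be weight decay with any prescribed $\lambda>0$.
\end{theorem}

The proof is in the appendix. The theorem settles the question of design: \emph{a family of tasks can refute regularized RL if and only if two different mixtures have the same contrast.} If there is no such pair, every learner is contrast-driven. If $u,u'$ is such a pair with $u_i\ne u_i'$, the learner with $\dot s=u_i(t)$ and $\pi=\phi(s)$ is not.

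In particular, take finitely many Gaussian tasks whose class distributions are all distinct, with any means and covariances. Their contrasts are linearly independent. On any finite horizon, REINFORCE with weight decay therefore mimics every learner on these tasks. This includes both the isotropic and the anisotropic noise manipulations of \citet{schmid2024}.

\subsection*{A test that needs no circuit model}

Let $u$ and $u'$ be mixtures with the same contrast and with stimulus densities $\nu$ and $\nu'$. Such a pair is obtained, for instance, by adding randomly labeled catch trials to a task, with two different distributions of catch stimuli. Define the behavioral statistic
\[
H(\pi)=-\tfrac12\int(\nu-\nu')\log\big[\pi(1-\pi)\big]\,dx ,
\]
which compares the learner's confidence on the two stimulus distributions.

\begin{theorem}\label{thm:test}
After a common history, switch one copy of a circuit to $u$ and another to $u'$. For an RL circuit with any regularizer, the copies remain identical. For an SL circuit with any regularizer and no internal noise, whose output is its choice probability,
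\[
\frac{d}{dt}\Big[H(\tilde\pi^{u'}_t)-H(\tilde\pi^{u}_t)\Big]=|\nabla_wH|^2
\]
at the switch. If $\nabla_wH\ne0$ there, RL circuits do not mimic this SL circuit on any interval $[0,T]$ extending past the switch.
\end{theorem}

\begin{proof}
The claim for RL follows from \eqref{eq:rl}. On a mixture with stimulus density $\nu$ and contrast $m$, the cross-entropy is
\[
-\tfrac12\int\nu\log[\tilde\pi(1-\tilde\pi)]\,dx-\tfrac12\int m\log\frac{\tilde\pi}{1-\tilde\pi}\,dx .
\]
The losses for $u$ and $u'$ thus differ by $H$, and $\dot w^{u'}-\dot w^u=\nabla_wH$ at the switch. The chain rule gives the formula. If it is nonzero, the two policies separate and the circuit is not contrast-driven.
\end{proof}

For the perceptron, let $u$ mix the Gaussian task at noise $\sigma$ equally with its label reversal, and let $u'$ do the same at $\sigma'\neq\sigma$. Both contrasts vanish. The component of $\nabla_wH$ orthogonal to $\mu$ is $(\Lambda(\sigma)-\Lambda(\sigma'))\,w_\perp$, where
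\[
\Lambda(\sigma)=\sigma^2\langle\phi'(z)\rangle=\frac{\sigma}{\sqrt{2\pi}\,|w|}\int\phi'(z)\,e^{-(z-w\cdot\mu)^2/(2\sigma^2|w|^2)}\,dz .
\]
This is strictly increasing in $\sigma$, so the test succeeds whenever $w$ is not parallel to $\mu$. The noise-induced shrinkage of the weights found by \citet{schmid2024} thus gives a signature that no RL circuit can copy, provided that it is measured under uninformative feedback.

\subsection*{Supervised learning with internal noise}

Suppose now that the output $q_\xi(w,x)\in(0,1)$ of an SL circuit depends on an unobserved random variable $\xi$, drawn afresh on each trial. The circuit descends the cross-entropy of $q_\xi$, while the experimenter sees the choice probability $\langle q_\xi\rangle_\xi$. This hypothesis cannot be refuted by any design.

\begin{theorem}\label{thm:sl}
Unregularized SL circuits with three-valued internal noise mimic every learner on $[0,\infty)$.
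\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:shadow}(a) with $\cC=[0,\infty)^n$, $F=(f_1,\dots,f_n)$, $P=0$ and $\Sigma=S$. Since the tasks are linearly independent, there are bounded functions $\chi_i(x,y)$ with $\langle\chi_i\rangle_{p_j}=\delta_{ij}$. Let $\xi$ equal $0,1,2$ with probabilities $1-2\alpha,\alpha,\alpha$, and set $q_0=\pi^\alpha(s(w),x)$. We choose $q_1,q_2$ so that the cross-entropy on $(x,y)$, averaged over $\xi$, is $C-e(w)\cdot\chi(x,y)$ for a constant $C$.

The conditions for $y=\pm1$ read $q_1q_2=A_+$ and $(1-q_1)(1-q_2)=A_-$, where
\[
\alpha\log A_+=-C+e\cdot\chi(x,+1)-(1-2\alpha)\log q_0 ,
\]
and $A_-$ is given by the same formula with $\chi(x,-1)$ and $1-q_0$. For large $C$ we have $0<A_\pm<\frac18$ everywhere. The polynomial $q^2-(1+A_+-A_-)q+A_+$ equals $A_+$ at $0$, equals $A_-$ at $1$, and is negative at $\frac12$. Its roots $q_1<q_2$ therefore lie in $(0,1)$, depend smoothly on $w$, and satisfy both conditions.

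The loss on task $j$ is now $C-e_j(w)$, so the supervised flow is \eqref{eq:grad} with $v=u$. The choice probability differs from $\pi$ by at most $3\alpha$.
\end{proof}

\subsection*{Biased credit assignment}

The lemma also applies to the distinction between biased and exact gradients, and here the family of objectives can be infinite. Let a network have smooth outputs $z(s)\in\RR^k$, such as its logits on $k$ stimuli or its weights themselves. Given a time-dependent loss $L_t(z)$, suppose that it learns by
\begin{equation}\label{eq:biased}
\dot s=-F(s)\,\nabla L_t(z(s)),
\end{equation}
where the smooth credit-assignment matrix $F$ takes the place of $\partial z^T$. Call the rule \emph{aligned} if $v^T\partial z\,Fv\ge0$ for all $s$ and $v$, that is, if it never moves uphill on any loss.

\begin{theorem}\label{thm:bias}
For every aligned rule, initial state, and $\delta>0$, there are smooth maps $\tilde z(w)$ and $s(w)$ with $|\tilde z-z\circ s|\le\delta$, and initial weights with $s(w_0)=s_0$, that have the following property. For every loss smooth in $(t,z)$, exact gradient descent $\dot w=-\nabla_wL_t(\tilde z(w))$ gives
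\[
\frac{d}{dt}s(w)=-F(s(w))\,\nabla L_t(\tilde z(w))
\]
for as long as $s(w)$ stays in a compact subset of $S$. If the solution of \eqref{eq:biased} exists on $[0,T]$, then $s(w(t))$ is within $O(\delta)$ of it there, with a constant depending on the learner, the loss, and $T$.
\end{theorem}

\begin{proof}
Use the construction of Lemma~\ref{lem:shadow}(a) with $P=z$, $\cC=\RR^k$ and $\Sigma=S$, and put $\tilde z=Y$. Solve the equations on $M$ with the feedback input $v=-\nabla L_t(Y)$. While $s$ stays in a compact set, $v$ and $a$ are bounded on finite intervals and $|r|\le\beta$, so the solution continues. By Step 4 its image under $\iota$ is the gradient descent trajectory. The last claim follows from Gr\"onwall's inequality.
\end{proof}

The whole state $s$ is reproduced, and with it any neural activity that is a smooth function of $s$. Evidence for an aligned bias therefore requires assumptions about the circuit, such as the network model of \citet{portes2022}.

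\subsection*{Precision required for a symmetry test}

Our mimics conceal their symmetry by changing their transfer matrix quickly. Define the \emph{speed} of a learner or circuit as the essential supremum of $|dR_{ij}/dt|$ over $i,j$, curricula, and $t\le T$. Let $\eps^*(B)$ be the infimum of the errors $\eps$ in \eqref{eq:mimic} achieved on $[0,T]$ by unregularized RL circuits of speed at most $B$.

\begin{theorem}\label{thm:rate}
Let the contrasts be linearly independent and $T<\infty$. Suppose that $u^TRu>0$ for all mixtures, on the closure of the set of states reachable by time $T$. Suppose also that $|R_{ij}-R_{ji}|=\Delta>0$ at some state reachable before $T$. Then, for all sufficiently large $B$,
\[
\frac{\Delta^2}{16(B+B_0)}\le\eps^*(B)\le\frac CB ,
\]
where $B_0$ is the speed of the learner and $C$ does not depend on $B$.
\end{theorem}

The proof is in the appendix. Thus the construction has the optimal order in $B$, and what an observed asymmetry of transfer establishes is a lower bound on the speed of any unregularized RL explanation.

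\subsection*{Application to feedforward networks}

On finite horizons, the abstract circuits above can be replaced by ordinary networks.

\begin{proposition}\label{prop:net}
On a finite horizon, the RL circuits of Theorems~\ref{thm:plain} and~\ref{thm:reg} can be taken to have the form
\[
\tilde\pi(w,x)=\phi\Big(\sum_{l=1}^Lc_l\tanh(a_l\cdot x+b_l\cdot w+d_l)\Big),
\]
where $w$ is plastic and the other coefficients are fixed.
\end{proposition}

The proof, given in the appendix, does not bound the width $L$.

\section*{Discussion}

We have characterized the behavior that RL flows can produce in an unknown smooth circuit. With regularization and a finite horizon, the only prediction of RL at finite precision is that curricula with equal contrasts have equal effects. Without regularization, on tasks with independent contrasts, its only prediction is that practice never hurts. Comparisons of learning speed across noise levels, asymmetries of transfer, and effects of task order are therefore evidence about the rule only in combination with a circuit model, unless they violate one of these predictions. Comparisons at equal contrast need no such model.

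The results have three main limitations. First, they concern mean flows: the circuit is fixed, and then the learning rate tends to zero. The mimics are not claimed to match trial-to-trial fluctuations, for which a theory at finite step size, such as that of \citet{schmid2026}, would be needed. Second, the mimics are engineered, and we make no claim that they are biologically plausible. The one with weight decay may start from large weights, and the one in Theorem~\ref{thm:sl} uses rare trials with extreme outputs. Theorem~\ref{thm:rate} measures how much one kind of plausibility assumption restores. Third, the test of Theorem~\ref{thm:test} assumes that the regularizer does not depend on the stimuli shown. It would also reject RL combined with an entropy bonus or with unsupervised plasticity, if those terms made the two copies behave differently. Finding the weakest knowledge of a circuit that would separate such hybrid rules from SL is a natural next problem.

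\appendix

\section*{Embedding with a prescribed weight norm}

We prove Lemma~\ref{lem:shadow}(b). Under its hypotheses, the trajectories $(s,a,r)$ lie in a compact subset of $M$. Let $M'$ be a relatively compact open neighborhood of this subset in $M$. For a large constant $C$, put $\rho=\sqrt{2(h+C)/\lambda}$ on $M'$. Then $d\rho=dh/(\lambda\rho)$ tends to zero uniformly as $C\to\infty$. We can therefore fix $C$ so that $g-d\rho\otimes d\rho$ is a Riemannian metric on $M'$.

Embed this metric isometrically by $(\iota_1,\dots,\iota_N)$. Shrink $M'$ to a smaller neighborhood of the compact set on which all $|\iota_i|<L$ for some $L$. The map
\[
\iota=\Big(\big(L\cos(\iota_i/L),\,L\sin(\iota_i/L)\big)_{i\le N},\ \rho\Big)\in\RR^{2N+1}
\]
is an embedding and induces the metric $g$. It satisfies $\frac\lambda2|\iota|^2=\frac\lambda2NL^2+h+C$. Using it in Step 4 proves the claim. \qed

\section*{Derivation of the regularized mimic}

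We prove Theorem~\ref{thm:reg}. RL circuits are contrast-driven by \eqref{eq:rl}, and the property passes to any learner they mimic by the triangle inequality. For the converse, let the learner be contrast-driven on $[0,T]$.

\emph{Coordinates.} Choose a basis of $\operatorname{span}\{(m_j,1)\}\subset L^1\times\RR$. Write $(m_v,\ell(v))$ for the element with coordinates $v\in\RR^k$, and let $g_j$ be the coordinates of $(m_j,1)$. The $g_j$ span $\RR^k$ and generate a closed cone $\cC$. Its interior consists of their combinations with all coefficients positive. A curriculum gives the input $v=\sum_ju_jg_j$, which has $\ell(v)=1$.

For $b\in\operatorname{int}\cC$, the function $\theta\mapsto\sum_je^{\theta\cdot g_j}-\theta\cdot b$ has a positive definite Hessian. Writing $b$ as a positive combination of the $g_j$ shows that it is also coercive. It therefore has a unique minimizer $\theta(b)$, which is smooth in $b$. The numbers $\psi_j(b)=e^{\theta(b)\cdot g_j}$ satisfy $\sum_j\psi_j(b)g_j=b$ and $\sum_j\psi_j(b)=\ell(b)$.

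\emph{A learner that is linear in the contrast.} For $\gamma>0$ consider the system
\begin{equation}\label{eq:aux}
\dot b=\gamma\big(v-\ell(v)b\big),\qquad \dot s=\ell(v)\sum_j\psi_j(b)f_j(s),\qquad \dot\tau=\ell(v),
\end{equation}
with $b(0)=\frac1n\sum_jg_j$, $s(0)=s_0$ and $\tau(0)=0$. It has the form \eqref{eq:control}. Under a curriculum $u$ we have $\tau=t$ and $b=\sum_j\bar u_jg_j$, where
\[
\dot{\bar u}=\gamma(u-\bar u),\qquad \bar u_j(0)=1/n .
\]
Here $\bar u$ is a curriculum with $\bar u_j\ge e^{-\gamma T}/n$, so $b$ stays in a compact subset of $\operatorname{int}\cC$. The variable $s$ follows the learner under the curriculum $\psi(b(t))$, which has the same contrast as $\bar u(t)$. By hypothesis, its policy is that of the learner under $\bar u$.

Let $s^u$ and $s^{\bar u}$ be the trajectories of the learner under $u$ and $\bar u$. Then
\[
s^u(t)-s^{\bar u}(t)=\frac1\gamma\int_0^t\sum_j\dot{\bar u}_j\,f_j(s^u)\,dt'+\int_0^t\sum_j\bar u_j\big[f_j(s^u)-f_j(s^{\bar u})\big]\,dt' .
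\]
Both trajectories lie in a fixed compact set. The first term is $O(1/\gamma)$ by integration by parts, and Gr\"onwall's inequality gives $|s^u-s^{\bar u}|=O(1/\gamma)$, uniformly in $u$ and $t\le T$. Fix $\gamma$ so that the policy of \eqref{eq:aux} is within $\eps/2$ of the learner's in the sense of \eqref{eq:mimic}.

\emph{The circuit.} Let $\Sigma$ be the closure of the set of states $(b,s,\tau)$ reached by curricula up to time $T$. It is compact. With $\alpha\le\eps/4$, define outputs by
\[
v\cdot P=\int m_v\,\pi^\alpha(s,x)\,dx+A\,\ell(v)\,\tau .
\]
For $v\in\operatorname{conv}\{g_j\}$, the rate of change of the first term under the input $v$ is bounded on $\Sigma$, and that of the second is $A$. For large $A$, condition \eqref{eq:copos} therefore holds, by homogeneity on all of $\cC$. Apply Lemma~\ref{lem:shadow}(a).

The functionals $v\mapsto\int m_v\chi\,dx-\ell(v)\omega$, with $\chi$ bounded and $\omega\in\RR$, form a linear space that separates the points of $\RR^k$. Hence there are a bounded $\chi:\RR^d\to\RR^k$ and a vector $\omega\in\RR^k$ with $\int m_v\chi\,dx-\ell(v)\omega=v$ for all $v$. Take $\tilde\pi$ as in \eqref{eq:policy}, with $\delta\sup|\chi|\le\alpha/2$, and set
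\[
\Omega(w)=-A\tau(w)+e(w)\cdot\omega .
\]
When $\ell(v)=1$ we have $\int m_v\tilde\pi\,dx-\Omega=v\cdot(P+e)$. Thus \eqref{eq:rl} coincides with \eqref{eq:grad}, and the total error is at most $\eps/2+2\alpha\le\eps$.

\emph{Weight decay.} Suppose that $0$ is not in the affine hull of the contrasts. Then $\sum_jc_jm_j=0$ forces $\sum_jc_j=0$, so $v\mapsto m_v$ is injective. We can therefore take $\omega=0$, and there is a bounded $\chi_0$ with $\int m_v\chi_0\,dx=\ell(v)$. Apply Lemma~\ref{lem:shadow}(b) with $h=-A\tau$. For some constant $C$, the function
\[
Z(w)=\tfrac\lambda2|w|^2+A\tau(w)-C
\]
vanishes along all the trajectories. Add $Z(w)\chi_0(x)$ to the policy \eqref{eq:policy}, and restrict $W$ to the open set where $|Z|\sup|\chi_0|<\alpha/4$. For $\ell(v)=1$, the new policy satisfies
\[
\int m_v\tilde\pi\,dx-\tfrac\lambda2|w|^2=v\cdot(P+e)-C
\]
identically on $W$. Its flow with weight decay is again \eqref{eq:grad}, and along the trajectories the policy is unchanged. \qed

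\section*{Derivation of the precision bounds}

We prove Theorem~\ref{thm:rate}. Follow a curriculum to the state with asymmetry $\Delta$. In one continuation, practice task $j$ for a time $t$ and record the change in $P_i$. In another, practice task $i$ for a time $t$ and record the change in $P_j$. For the learner, the two changes differ by at least $\Delta t-B_0t^2$. For an unregularized RL circuit of speed at most $B$, they differ by at most $Bt^2$, because its transfer matrix is symmetric. Each of the four accuracies involved is matched to within $\eps$, so
\[
4\eps\ge\Delta t-(B+B_0)t^2 .
\]
The choice $t=\Delta/(2(B+B_0))$ fits within the horizon for large $B$ and gives the lower bound.

For the upper bound, follow the proof of Theorem~\ref{thm:plain} with the basis $m_1,\dots,m_n$ and with $\alpha=2\delta\sup|\chi|$. The inequality \eqref{eq:copos} is already strict, so Step 1 can be omitted. Then $\bar R=(1-2\alpha)R$, and the set $U$ does not depend on $\delta$. The construction uses only that $K_1$ is smooth, symmetric, positive definite, and satisfies \eqref{eq:steer}. We may therefore take $K_1$ to be $1-2\alpha$ times a fixed matrix field built for $R$.

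Along trajectories up to time $T$, the quantities $\dot s$, $\dot r$ and $\partial_sK$ are bounded independently of $\delta$, while $\partial_rK=O(1/\delta)$. The transfer matrix of the circuit is $\partial Y\,\Gamma\,\partial Y^T=K$, so its speed is $O(1/\delta)$. Its error is at most $2\alpha=O(\delta)$. Taking $\delta$ proportional to $1/B$ completes the proof. \qed

\section*{Network approximation}

We prove Proposition~\ref{prop:net}. Up to time $T$, the trajectories of the circuit constructed above lie in a compact subset of $W$, and its policy is bounded away from $0$ and $1$. Multiply its logit by a smooth cutoff that is compactly supported in $W$ and equals $1$ near this subset. This gives a logit $z(w,x)$ on a closed cube $\mathcal Q$ containing the support of the cutoff in its interior. Let $\nu$ be the average stimulus distribution of the tasks. The map $x\mapsto z(\cdot,x)$ belongs to $L^1(\nu;C^1(\mathcal Q))$, a space in which smooth compactly supported functions of $(x,w)$ are dense.

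By \citet[Theorem 4]{hornik1991}, one-hidden-layer $\tanh$ networks approximate any such function, together with its derivatives up to any fixed order, in $L^1$ of any finite measure. Use order $N+2$ and the product of $\nu$ with Lebesgue measure on $\mathcal Q$. The Sobolev embedding $W^{N+2,1}(\mathcal Q)\subset C^1(\mathcal Q)$ then gives networks $z_l\to z$ in $L^1(\nu;C^1(\mathcal Q))$. Moreover,
\[
|\nabla_w\phi(z_l)-\nabla_w\phi(z)|\le|\nabla_wz_l-\nabla_wz|+\min(1,|z_l-z|)\,|\nabla_wz| .
\]
By dominated convergence, the vector fields \eqref{eq:rl} converge uniformly near the trajectories, for all mixtures. The limiting fields are Lipschitz there. Gr\"onwall's inequality gives convergence of the trajectories uniformly over curricula and $t\le T$, and hence convergence of the policies in the sense of \eqref{eq:mimic}. \qed

\end{document}
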